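# Exactly unbiased mean squared error estimation under a nested error model with log transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Small area means of income are often predicted by fitting a nested error model to logarithms and applying the empirical best predictor. The available estimators of its mean squared error (MSE) are only approximately unbiased, as the number of areas grows. We ask when an exactly unbiased estimator exists, with the variance components fitted by ML or REML. An explicit one is constructed when the number of within-area degrees of freedom is even and the likelihood is unimodal for all data. The latter property is shown to be equivalent to one eigenvalue inequality. Outside specified exceptional designs, both conditions are necessary for unbiasedness conditionally on the area effects. Without conditioning, the answer depends on the area. If enough areas share the largest sample size, an unbiased estimator exists for every smaller area, with neither condition required. For the largest areas of a unimodal design, under a rank condition, it exists if and only if the number of degrees of freedom is even.

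## 1 Introduction

Skewed economic variables are usually modelled on the log scale, although their area means are wanted on the original scale. Martín and Molina (2014), published as Molina and Martín (2018), studied the empirical best (EB) predictor of such means under a nested error model. They proposed an MSE estimator with bias $o(D^{-1})$, where $D$ is the number of areas. Related results are due to Slud and Maiti (2006) and Berg and Chandra (2014). Asymptotic unbiasedness is also the aim of the analytical and resampling methods of Das, Jiang and Rao (2004), Hall and Maiti (2006) and Jiang, Lahiri and Nguyen (2018). See Rao and Rao (2026) for a recent review.

Exact results are known in two neighbouring problems. In lognormal models without random effects, Finney (1941), Neyman and Scott (1960) and Bradu and Mundlak (1970) removed the back-transformation bias by power series in the residual sum of squares. For linear targets in area-level models, Rivest and Belmonte (2000) and Datta et al. (2011) obtained exactly unbiased MSE estimators from the lemma of Stein (1981). To our knowledge, it has not been asked whether the MSE of the back-transformed EB predictor has an unbiased estimator at all.

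The exponential changes the problem. Stein's lemma differentiates the predictor, whereas its counterpart for an exponential target translates the predictor by a multiple of the unknown error variance. Expectations of statistics are analytic in that variance. One therefore expects an unbiased estimator only if the singularities of the predictor disappear on averaging. These singularities come from the truncation of the estimated area variance at zero and from jumps between likelihood modes.

Here we show that the first kind disappears precisely when the number of within-area degrees of freedom is even, and that the second kind is an obstruction for either parity. Averaging also over normal area effects can remove both obstructions for an area that is not among the largest. The use of complex parameters to study an incomplete exponential family follows Linnik (1968), where a parity condition also occurs in the construction of Behrens–Fisher tests.

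Section 2 introduces the model, and Section 3 characterizes the designs with unimodal likelihood. Section 4 gives the explicit estimator. Sections 5 and 6 study existence with and without conditioning on the area effects, and Section 7 gives an example. Proofs are collected in the Appendix.

## 2 Model, predictors and uncertainty measures

Area $d=1,\dots,D$ has $N_d$ units, of which a fixed set $s_d$ of size $n_d\ge1$ is sampled. The others form $\bar s_d$. The variable of interest is $w_{di}=\exp(y_{di})$, where

$$y_{di}=x_{di}'\beta+u_d+e_{di},\qquad u_d\sim N(0,\sigma_u^2),\quad e_{di}\sim N(0,\sigma_e^2),\tag{1}$$

and all effects and errors are independent. The $n$ sample values satisfy $y=X\beta+Zu+e$, with $X$ of full column rank $p$ and $Z$ the matrix of area indicators. We write

$$t=\sigma_e^2>0,\qquad \rho=\sigma_u^2/\sigma_e^2\ge0,\qquad \lambda=\sigma_e^2+n_{\max}\sigma_u^2 ,$$

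where $n_{\max}$ is the largest area sample size.

Fix an area $d$ with $\bar s_d\neq\emptyset$, and abbreviate $x_{di},w_{di}$ to $x_i,w_i$. By Theorem 1 of Martín and Molina (2014), the best predictor of $w_i$, $i\in\bar s_d$, is

$$\tilde w_i=\exp\{x_i'\beta+\gamma_d(\bar y_{ds}-\bar x_{ds}'\beta)+\alpha_d\},$$

where bars denote sample means, $\gamma_d=n_d\rho/(1+n_d\rho)$ and $\alpha_d=\{\sigma_u^2(1-\gamma_d)+\sigma_e^2\}/2$. Substituting the ML or REML variance components, and the corresponding weighted least squares estimator of $\beta$, gives the EB predictor $\hat w_i$. The area mean $\tau_d$ is predicted by

$$\hat\tau_d=N_d^{-1}\Big(\sum_{i\in s_d}w_i+\sum_{i\in\bar s_d}\hat w_i\Big).$$

By *the MSE* we mean that of $\hat\tau_d$ or that of any one $\hat w_i$. All results hold for both.

A statistic is an *unbiased* estimator if it is integrable, with expectation equal to the MSE, at every $(\beta,\sigma_u^2,\sigma_e^2)$ where the MSE is finite. It is *conditionally unbiased* if the same holds with all expectations taken given $u$, at every $(\beta,u,\sigma_e^2)$ where the conditional MSE is finite. The second notion does not involve the distribution of the area effects.

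The within-area and between-area degrees of freedom are

$$m=n-\operatorname{rank}(X,Z),\qquad a=\operatorname{rank}(X,Z)-p .$$

We put $\nu=m/2$ and assume throughout:

- **(A1)** $m\ge1$ and $a\ge1$.
- **(A2)** For each $i\in\bar s_d$ there is $\ell_i\in\operatorname{col}(X,Z)\setminus\operatorname{col}(X)$ such that $\ell_i'(X\beta+Zu)=x_i'\beta+u_d$ for all $\beta,u$.

Thus $\ell_i'y$ is the fixed-effects estimator of $x_i'\beta+u_d$, and it differs from the synthetic least squares estimator. With area-level covariates, $\ell_i'y=\bar y_{ds}$.

## 3 Fitting methods

We use the canonical form of Olsen, Seely and Birkes (1976). Let $M=I-X(X'X)^{-1}X'$. Let $\kappa_1,\dots,\kappa_a\in(0,n_{\max}]$ be the positive eigenvalues of $MZZ'M$, with orthonormal eigenvectors $f_k$. Define

$$b=(X'X)^{-1}X'y,\qquad z_k=f_k'y,\qquad v_{ik}=f_k'\ell_i,$$

and let $S$ be the residual sum of squares of $y$ on $(X,Z)$. Then $\ell_i'y=x_i'b+v_i'z$ with $v_i\ne0$. With or without conditioning on $u$, the vector $(b,z)$ is nondegenerate normal and independent of $S\sim t\chi^2_m$. Under (1), the $z_k$ are independent $N(0,\lambda_k)$ variables, where $\lambda_k=\sigma_e^2+\kappa_k\sigma_u^2$.

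For ML, put $n_*=n$, $D_*=D$ and $\mu_l=n_l$. For REML, put $n_*=n-p$, $D_*=a$ and $\mu_l=\kappa_l$. In both cases $D_*<n_*$, and $\hat\rho=\hat\rho(z,S)$ is the global minimizer over $[0,\infty)$ of

$$n_*\log\{S+Q(\rho,z)\}+\sum_{l=1}^{D_*}\log(1+\rho\mu_l),\qquad Q(\rho,z)=\sum_k\frac{z_k^2}{1+\rho\kappa_k}.\tag{2}$$

In case of a tie we take the smallest minimizer. Also $\hat\sigma_e^2=\{S+Q(\hat\rho,z)\}/n_*$.

The best linear unbiased predictor of $X\beta+Zu$ is $Xb+\sum_k\eta_k(\rho)z_kf_k$, where $\eta_k(\rho)=\rho\kappa_k/(1+\rho\kappa_k)$. Hence $\hat w_i=e^{x_i'b}g_i(z,S,\hat\rho)$, with

$$\log g_i(z,s,\rho)=\sum_kv_{ik}\eta_k(\rho)z_k+\frac{s+Q(\rho,z)}{2n_*}\Big(1+\frac{\rho}{1+n_d\rho}\Big).\tag{3}$$

The last term is at most $(s+|z|^2)/n_*$. So the MSE is finite for $\lambda<n_*/4$, and the conditional MSE is finite for $t<n_*/4$. Our non-existence results use only these parameter values.

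The derivative of (2) has the sign of $S-q(\rho,z)$, where

$$q(\rho,z)=\sum_kq_k(\rho)z_k^2,\qquad q_k(\rho)=\frac1{1+\rho\kappa_k}\left\{\frac{n_*\kappa_k/(1+\rho\kappa_k)}{\sum_l\mu_l/(1+\rho\mu_l)}-1\right\}.\tag{4}$$

A dot will denote differentiation in $\rho$.

Criterion (2) can have several local minima; see Gross, Drton and Petrović (2012) and Grządziel (2016), who count its complex critical points. We call the design *unimodal*, for the chosen fitting method, if (2) has exactly one local minimizer for every $z$ and every $S>0$. Define

$$\kappa^*=\frac12\left(\frac{\sum_l\mu_l}{n_*}+\frac{\sum_l\mu_l^2}{\sum_l\mu_l}\right).$$

**Proposition 1.**

*(i) As $\rho\to\infty$, both $(1+\rho)q_k$ and $-(1+\rho)^2\dot q_k$ have positive finite limits. The sign of $\dot q_k(0)$ is that of $\kappa^*-\kappa_k$. If $\kappa_k\ge\kappa^*$, then $\dot q_k<0$ on $(0,\infty)$.*

*(ii) The design is unimodal if and only if $\kappa_{\min}\ge\kappa^*$.*

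*(iii) If the covariates are constant within areas and $n_{\max}<2n_{\min}$, the design is unimodal for ML and for REML.*

## 4 Exactly unbiased estimation of the uncertainty

Let $F(\zeta)=\sum_{k\ge0}F_k(b,z,S)\zeta^k$ be an entire function whose coefficients are statistics. Define the statistic

$$\mathcal UF=F_0+\sum_{k\ge1}J^kF_k,\qquad J^kF_k=\frac{S^{1-\nu}}{2^k(k-1)!}\int_0^S(S-s)^{k-1}s^{\nu-1}F_k(b,z,s)\,ds .$$

It has the same expectation as the unobservable $F(\sigma_e^2)$, under the integrability condition of Lemma 1. The operator $J$ inverts the chi-square identity of Efron and Morris (1976). For exponential $F$ not depending on $S$, the series is that of Finney (1941).

The difficulty is to find an entire $F$ for the product $\hat w_iw_j$. We translate $z$, and move $S$ at the same time so that $\hat\rho$ does not change. In a unimodal design, for $i,j\in\bar s_d$, set

$$z_\zeta=z-\zeta v_j,\qquad S_\zeta=S+q(\hat\rho,z_\zeta)-q(\hat\rho,z).$$

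Let $\Delta_\zeta=\dot q(\hat\rho,z_\zeta)/\dot q(\hat\rho,z)$ if $\hat\rho>0$, and $\Delta_\zeta=1$ otherwise. With $c_{ij}=(1-|\ell_j|^2)/2-x_i'(X'X)^{-1}x_j$, define

$$\Phi_{ij}(\zeta)=\exp\Big\{(x_i+x_j)'b+v_j'z+c_{ij}\zeta-\frac{S_\zeta-S}{2\zeta}\Big\}\,g_i(z_\zeta,S_\zeta,\hat\rho)\Big(\frac{S_\zeta}{S}\Big)^{m/2-1}\Delta_\zeta,$$

$$\Psi_{ij}(\zeta)=\exp\big\{(\ell_i+\ell_j)'y+\zeta\big(1+1_{\{i=j\}}-|\ell_i+\ell_j|^2/2\big)\big\}.$$

Since $S_\zeta-S$ is a quadratic polynomial vanishing at $\zeta=0$, the function $\Phi_{ij}$ is entire when $m$ is even.

**Theorem 1.** *Suppose that the design is unimodal and $m$ is even. Put*

$$\mathrm{mcpe}_{ij}=\hat w_i\hat w_j+\mathcal U(\Psi_{ij}-\Phi_{ij}-\Phi_{ji}).$$

*The series converges almost surely. The statistics*

$$\mathrm{mse}(\hat w_i)=\mathrm{mcpe}_{ii},\qquad \mathrm{mse}(\hat\tau_d)=N_d^{-2}\sum_{i,j\in\bar s_d}\mathrm{mcpe}_{ij}$$

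*are both unbiased and conditionally unbiased for the respective MSEs.*

Conditionally unbiased MSE estimators can be unstable, as Datta et al. (2011) observed for linear targets. In the balanced mean model, Rao–Blackwellization gives an estimator that is consistent as well as exactly unbiased.

**Proposition 2.** *Let $x_{di}\equiv1$, let all areas have the same sample size $n_0\ge2$, and let $m$ be even. Let $\overline{\mathrm{mse}}$ be the average of the estimator of Theorem 1 over all rotations of $z$. Under (1), it is unbiased and minimizes every convex risk among unbiased estimators. If $D\to\infty$ through values with $m$ even, with $n_0$, $N_d$ and the parameters fixed and $\sigma_u^2>0$, then $E|\overline{\mathrm{mse}}-\mathrm{MSE}|\to0$.*

**Remark 1.** The proof of Theorem 1 uses only two facts about the fitting method. The $q_k$ decrease to zero with negative derivative on $(0,\infty)$, and $\hat\rho$ solves $S=q(\rho,z)$, being zero if there is no solution. Both hold in every design for $q=mQ/a$, a moment equation of the type of Fay and Herriot (1979). If $m\ge3$ is odd, one within-area contrast can be left out of $S$. So every design with $m\ge2$ has a version of the EB predictor with an explicit, exactly unbiased MSE estimator.

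## 5 Estimability of the conditional uncertainty

The two hypotheses of Theorem 1 are not artefacts of the construction.

**Theorem 2.** *There is no conditionally unbiased estimator of the MSE in either of the following cases.*

*(i) The design is unimodal and $m$ is odd.*

*(ii) $\kappa_{\min}<\kappa^*<\kappa_{\max}$, and no $v_i$ is supported on $\{k:\kappa_k=\kappa^*\}$.*

For REML, $\kappa^*<\kappa_{\max}$ always holds, because $a<n_*$. Theorems 1 and 2 therefore give the following criterion.

**Corollary 1.** *Suppose that $\kappa^*$ is not one of the $\kappa_k$ and, in the case of ML, that $\kappa^*<\kappa_{\max}$. A conditionally unbiased estimator of the MSE exists if and only if $m$ is even and $\kappa_{\min}>\kappa^*$.*

## 6 Estimability of the unconditional uncertainty

In an unbalanced design, model (1) generally has no complete sufficient statistic, which leaves more room for unbiased estimation. Let

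$$\mathcal E=\{Zc:\ X'Zc=0,\ \ c_l=0\text{ whenever }n_l<n_{\max}\}.$$

This is the span of the $f_k$ with $\kappa_k=n_{\max}$. Its dimension is at least the number of areas of size $n_{\max}$, minus $p$.

Call area $d$ *extremal* if some vector of $\mathcal E$ is nonzero on it. Equivalently, $n_d=n_{\max}$ and $\bar x_{ds}$ is a linear combination of the sample covariate means of the other areas of that size.

**Theorem 3.** *Under model (1), with ML or REML fitting, the following hold.*

*(i) If $\dim\mathcal E\ge2$, $m\ge2$ and area $d$ is not extremal, the MSE has an unbiased estimator. No condition on parity or unimodality is needed.*

*(ii) If area $d$ is extremal and the design is unimodal, the MSE has an unbiased estimator if and only if $m$ is even.*

In particular, if $m\ge2$ and at least $p+2$ areas share the largest sample size, then (i) applies to every smaller area.

Second-order theory estimates the MSE term by term, starting from the MSE of the best predictor. That route cannot be made exact.

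**Proposition 3.** *If $n_d=n_{\max}$, the MSE of the best predictor of $w_i$ or of $\tau_d$ has no unbiased estimator, in any design.*

**Remark 2.** Unconditional existence remains undecided when neither Theorem 1 nor Theorem 3 applies, for example for extremal areas of designs that are not unimodal. We do not claim that our estimators are nonnegative, and we have not studied their variability beyond Proposition 2.

## 7 An example

The simulation of Martín and Molina (2014) uses the mean model with ten areas and ten sampled units in each. The design is unimodal and $m=90$, so Proposition 2 gives the best unbiased estimator of the MSE of the EB predictor. By Proposition 3, the leading term of that MSE has no unbiased estimator.

With eleven such areas, $m=99$, and no unbiased MSE estimator exists for any area.

If instead one observation is removed from the original design, then $m=89$ and the design is still unimodal. An unbiased MSE estimator now exists for the area that lost the observation, and for none of the other nine. A conditionally unbiased one exists for no area.

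## APPENDIX: PROOFS

Constants $C$ may change from line to line. Let $p_t(s)=s^{\nu-1}e^{-s/2t}/\{\Gamma(\nu)(2t)^\nu\}$ be the density of $S$. Put

$$\hat g_i(z,s)=g_i(z,s,\hat\rho(z,s)),\qquad \bar g_i(z,t)=\int_0^\infty\hat g_i(z,s)p_t(s)\,ds,\qquad \|F\|=\sup_{|\zeta|=2t}|F(\zeta)|.$$

Note that $\hat\rho$ is invariant under the *scaling* $(z,s)\mapsto(rz,r^2s)$, $r>0$.

### PROOF OF PROPOSITION 1

(i) The function $q_k$ is rational, and $\rho q_k\to(n_*/D_*-1)/\kappa_k>0$. This gives both limits. Put

$$\omega=\frac{\kappa_k}{1+\rho\kappa_k},\qquad R_j=\omega^{-j}\sum_l\Big(\frac{\mu_l}{1+\rho\mu_l}\Big)^j,\qquad F=\frac{R_1}{n_*}+\frac{R_2}{R_1}.$$

Then $F(0)=2\kappa^*/\kappa_k$, and differentiation gives

$$\dot q_k=\frac{n_*\omega\,(F-2)}{(1+\rho\kappa_k)R_1},\qquad \dot R_j=-j\omega(R_{j+1}-R_j).$$

Using $R_1R_3\ge R_2^2$, we get

$$-\frac{\dot F}{\omega}=\frac{R_2-R_1}{n_*}+\frac{2R_1R_3-R_1R_2-R_2^2}{R_1^2}\ge(R_2-R_1)\Big(\frac1{n_*}+\frac{R_2}{R_1^2}\Big).$$

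Since $R_1^2\le D_*R_2<n_*R_2$, we have $F<2R_2/R_1$. Thus $F\ge2$ implies $R_2>R_1$, and hence $\dot F<0$. It follows that $F(0)\le2$ forces $F<2$ on $(0,\infty)$.

(ii) If $\kappa_{\min}\ge\kappa^*$, then $S-q(\rho,z)$ is strictly increasing for $z\neq0$, and positive for $z=0$. So there is one local minimizer.

If $\kappa_k<\kappa^*$, let $z$ be the $k$th coordinate vector. By (i), we can choose $S$ with $\max\{q_k(0),0\}<S<\max_\rho q_k(\rho)$. Then $S-q$ is positive at zero, negative somewhere, and eventually positive. This gives two local minimizers.

(iii) Here $\operatorname{col}(X)\subset\operatorname{col}(Z)$, so $n_{\min}\le\kappa_k\le n_{\max}$ and $\sum_k\kappa_k=\operatorname{tr}(MZZ')\le n-p$. For both methods, $2\kappa^*\le1+n_{\max}\le2n_{\min}$. ∎

The next two lemmas are used repeatedly.

**Lemma 1.** *If $E\|F\|<\infty$, then $\mathcal UF$ converges absolutely almost surely, $E|\mathcal UF|\le2E\|F\|$ and $E\,\mathcal UF=EF(t)$. The same holds given $u$.*

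**Lemma 2.** *In any design:*

*(i) $\mathcal U\Psi_{ij}$ has the same expectation as $w_iw_j$, with or without conditioning on $u$, and*

$$E(\hat w_iw_j\mid u)=E\big[\exp\{(x_i+x_j)'b+v_j'z+c_{ij}t\}\,\bar g_i(z-tv_j,t)\mid u\big].\tag{5}$$

*(ii) If the MSE has an unbiased estimator, then for some $i$ so does $E(\hat w_iw_i)$, on $\lambda<n_*/4$. The conditional analogue holds on $t<n_*/4$.*

### PROOF OF LEMMA 1

By Fubini's theorem, $E|J^kF_k|\le t^kE|F_k|$ and $EJ^kF_k=t^kEF_k$. Cauchy's inequality gives $|F_k|\le(2t)^{-k}\|F\|$. Now sum over $k$. ∎

### PROOF OF LEMMA 2

(i) For $y\sim N(\xi,tI)$ and $h\ge0$, completing the square gives

$$e^{\ell'\xi}Eh(y)=E\{e^{\ell'y-t|\ell|^2/2}h(y-t\ell)\}.$$

Take $\xi=X\beta+Zu$. The choice $h=1$, $\ell=\ell_i+\ell_j$ gives $E(w_iw_j\mid u)=E\{\Psi_{ij}(t)\mid u\}$, and Lemma 1 applies.

Given $u$, the variable $w_j$ is independent of $y$ and has mean $e^{\ell_j'\xi+t/2}$. Replacing $y$ by $y-t\ell_j$ changes $(b,z,S)$ to $(b-t(X'X)^{-1}x_j,\ z-tv_j,\ S)$. So the choice $h=\hat w_i$, $\ell=\ell_j$ gives (5).

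(ii) The terms $E\hat w_j\hat w_k$ and $Ew_jw_k$ have unbiased estimators. This settles the case of a single unit. For the area mean it yields an unbiased estimator $G$ of $\sum_{j,k}E\hat w_jw_k$.

The $(j,k)$ term depends on $\beta$ only through a factor $e^{(x_j+x_k)'\beta}$. Choose $i$ maximizing $|x_i|$. Then $x_j+x_k=2x_i$ only if $x_j=x_k=x_i$, and in that case the term equals $E\hat w_iw_i$. Distinct exponentials are linearly independent, so a finite linear combination of translates $G(y+X\beta_l)$ is unbiased for $E\hat w_iw_i$. The argument given $u$ is identical. ∎

### PROOF OF THEOREM 1

Fix $z$ with $z\neq0$ and $z_t\ne0$. As $s$ increases from $0$ to $q(0,z)$, the value $\hat\rho(z,s)$ decreases from $\infty$ to $0$, and $s=q(\hat\rho,z)$. For larger $s$ it is zero. Therefore

$$s\mapsto s_t=s+q(\hat\rho,z_t)-q(\hat\rho,z)$$

is an increasing, piecewise smooth bijection of $(0,\infty)$. Its derivative is $\Delta_t$, and $\hat\rho(z_t,s_t)=\hat\rho(z,s)$. Changing variables in $\bar g_i(z_t,t)$, we obtain from (5)

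$$E(\hat w_iw_j\mid u)=E\{\Phi_{ij}(t)\mid u\}.$$

Both integrands are nonnegative, so the identity also holds unconditionally. By Lemmas 1 and 2, it remains to prove that $E\hat w_i^2<\infty$ implies $E\|\Phi_{ij}\|<\infty$, under either law.

Put $K(z,s)=s/2t+\sum_kz_k^2/\{2\operatorname{var}(z_k)\}$. Let $\hat\alpha(z,s)$ be the last term of (3) at $\rho=\hat\rho$. Both functions are continuous for $s>0$, and both are multiplied by $r^2$ under scaling. If $2\hat\alpha>K$ at some point, then integration over the scaled images of a small neighbourhood of it gives $E\hat w_i^2=\infty$, because all the other factors are at least $e^{-Cr}$. Hence $\hat\alpha\le K/2$ everywhere.

The $q_k$ are bounded, so $|S_\zeta-S|\le C(1+|z|)$ for $|\zeta|=2t$. Thus

$$\|\Phi_{ij}\|\le Ce^{C|b|+C|z|+\hat\alpha}(1+S+|z|)^{\nu-1}S^{1-\nu}\|\Delta\|.$$

The factor $S^{1-\nu}$ cancels against the density. Integrating out $b$, whose conditional mean is affine in $z$, gives

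$$E\|\Phi_{ij}\|\le C\iint e^{C|z|-K(z,s)/3}\,\|\Delta\|\,ds\,dz .$$

For $s\ge q(0,z)$ we have $\Delta=1$. On the remaining range, the substitution $s=q(\rho,z)$ gives

$$\int_0^{q(0,z)}\|\Delta\|\,ds\le\sum_k(|z_k|+2t|v_{jk}|)^2\int_0^\infty|\dot q_k|\,d\rho\le C(1+|z|)^2 .$$

The double integral is therefore finite. ∎

### PROOF OF PROPOSITION 2

The statistic $(b,|z|,S)$ is sufficient, and it is complete on $\{\lambda<n_*/4\}$. The first claim follows from the Rao–Blackwell and Lehmann–Scheffé theorems.

All $v_i$ equal one vector $v$, and $r=v'z=\bar y_{ds}-b$ is centred normal with bounded variance. The estimator of Theorem 1 is a fixed linear combination of terms $\mathcal UF$, where $F$ is $\hat w_i^2$, $\Psi_{ij}$ or $\Phi_{ii}$. Here

$$S_\zeta-S=\frac{n_*/D_*-1}{1+n_0\hat\rho}\,(\zeta^2|v|^2-2\zeta r).$$

In probability, $b\to\beta$, $S/m\to t$, $|z|^2/a\to\lambda$ and $\hat\rho\to\rho$. Hence $\|F-F^0\|\to0$ in probability, where $F^0(\zeta)=\exp\{A_0(\zeta)+A_1(\zeta)r\}$ for fixed polynomials $A_0,A_1$.

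This convergence also holds in $L^1$. The first two choices of $F$, and $F^0$, have norms bounded in $L^2$ for large $D$. For the third, with $\xi=C(1+|r|)$,

$$\|\Phi_{ii}\|\le Ce^{C|b|+C|r|+(S+|z|^2)/n_*}(1+C/|z|)^2(1+\xi/S)^{\nu-1}.$$

Restricted to $\{S\ge mt/2\}$, this is bounded in $L^2$ for large $D$. On the complement, use

$$\int_0^{mt/2}(1+\xi/s)^{\nu-1}p_t(s)\,ds\le e^{\xi/2t}\int_0^{mt/2+\xi}p_t(s)\,ds .$$

The right side tends to zero in $L^2$, so the complement contributes $o(1)$ by the Cauchy–Schwarz inequality.

Lemma 1 now gives $\mathcal UF-\mathcal UF^0\to0$ in $L^1$. Also $\mathcal UF^0=\sum_kF^0_k\,J^k1$, where $J^k1=(S/2)^k\Gamma(\nu)/\Gamma(\nu+k)$. This variable is independent of $r$, has mean $t^k$, and tends to $t^k$ in $L^1$. Dominated convergence over $k$ gives $\mathcal UF-F^0(t)\to0$ in $L^1$.

Finally, the rotational average of $e^{cr}$ is bounded in $L^2$ and tends in probability to $\exp(c^2\lambda/2n_0)$. So $\overline{\mathrm{mse}}$ converges in $L^1$ to a constant, which must be the limit of its expectation. ∎

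For the non-existence proofs, fix $i$ as in Lemma 2(ii) and drop it from the notation. Define

$$g^\circ(z,s)=g(z,s,0)+\int_0^\infty1\{s<q(\rho,z)\}\,\dot g(z,s,\rho)\,d\rho,\qquad \bar g^\circ(z,t)=\int_0^\infty g^\circ(z,s)p_t(s)\,ds.\tag{6}$$

If $q(\cdot,z)$ is strictly decreasing, then $\hat\rho>\rho$ exactly when $s<q(\rho,z)$, and so $g^\circ(z,\cdot)=\hat g(z,\cdot)$.

Let $\mathcal P$ be the open cone $\{z:\inf_\rho(1+\rho)q(\rho,z)>0\}$. For $z\in\mathcal P$ and $0<t<n_*/4$, we have $\bar g^\circ=A+B$, where

$$A=\int_0^\infty g(z,s,0)p_t(s)\,ds,\qquad B=\int_0^\infty q(\rho,z)^\nu\,\Xi(\rho,z,t)\,d\rho,\tag{7}$$

$$\Xi=\frac1{\Gamma(\nu)(2t)^\nu}\int_0^1\dot g\big(z,rq(\rho,z),\rho\big)\,r^{\nu-1}e^{-rq(\rho,z)/2t}\,dr .$$

The function $\Xi$ is holomorphic for $z\in\mathbb C^a$ and $\operatorname{Re}t>0$. It is $O\{(1+\rho)^{-2}\}$, locally uniformly there. Consequently $\bar g^\circ$ is real analytic on $\mathcal P\times(0,n_*/4)$.

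The next lemma detects the singularity of $B$ at $z=0$.

**Lemma 3.** *Let the design be unimodal and $m$ odd. Let $P$ be a coordinate projection with $Pv\ne0$, and put $\varphi(z,t)=|Pz|^2/2+t\,v'Pz$. Let $W_\omega(z,t)$ be smooth functions vanishing for $t$ outside a compact interval $I\subset(0,n_*/4)$. Suppose that they and each of their derivatives are $O(e^{-2|z|^2/n_*})$, uniformly in $\omega$. Suppose also that $W_\omega(0,t)\to W(t)\ge0$ as $\omega\to\infty$, with $\int W>0$. Then*

$$\omega^{m+a+1}\iint\bar g(z,t)\,W_\omega(z,t)\,e^{-\mathrm i\omega\varphi(z,t)}\,dz\,dt$$

*has a nonzero limit.*

### PROOF OF LEMMA 3

By Proposition 1, $q(\rho,z)\asymp|z|^2/(1+\rho)$ and $\bar g=A+B$. By (3) and (7), for $t\in I$ and $z$ bounded away from zero, all derivatives of $A$ and $B$ are $O(e^{C|z|+|z|^2/n_*})$. The function $A$ is smooth at zero, while

$$\Xi=c(t)\sum_kv_k\dot\eta_k(\rho)z_k+O\{|z|^2(1+\rho)^{-2}\},\qquad c(t)=\frac1{\Gamma(\nu+1)(2t)^\nu}.$$

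Hence $\partial_z^\alpha B=O(|z|^{m+1-|\alpha|})$ near zero, and $\omega^{m+1}B(\xi/\omega,t)\to c(t)H(\xi)$, where

$$H(\xi)=\int_0^\infty\sum_kv_k\dot\eta_k(\rho)\,\xi_k\,q(\rho,\xi)^{m/2}\,d\rho .$$

The gradient of $\varphi$ in $(z,t)$ is bounded away from zero on $\mathbb R^a\times I$, because $v'\nabla_z\varphi-\partial_t\varphi=t|Pv|^2$. Let $\chi(z)$ be a smooth cutoff, equal to one near zero, on whose support $|\nabla_z\varphi|$ is bounded below. Repeated integration by parts shows that $A+(1-\chi)B$ contributes $O(\omega^{-N})$ for every $N$.

For $\chi B$, substitute $z=\xi/\omega$. Insert a smooth partition of unity $\sum_{j\in\mathbb Z}\chi_0(2^{-j}\xi)$, with $\chi_0$ supported in an annulus. Including the factor $\omega^{m+a+1}$, the $j$th term is

$$\iint\chi_0(2^{-j}\xi)\,\omega^{m+1}(\chi BW_\omega)(\xi/\omega,t)\,e^{-\mathrm i(tv'P\xi+|P\xi|^2/2\omega)}\,d\xi\,dt .$$

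By integration by parts in $\xi$, this is $O\{2^{j(m+a+1)}\min(1,2^{-jN})\}$ for every $N$, uniformly in $\omega$. By dominated convergence the sum tends to

$$\int c(t)W(t)\widehat H(tPv)\,dt,$$

where $\widehat H$ is the distributional Fourier transform of $H$, evaluated away from the origin.

Away from the origin, the Fourier transform of $|\xi|^m$ is $C_0|\zeta|^{-m-a}$, with

$$C_0=2^{m+a}\pi^{a/2}\,\Gamma\{(m+a)/2\}/\Gamma(-m/2)$$

(Gel'fand and Shilov, 1964, Chapter II). Since $m$ is odd, $C_0\ne0$. Rescaling the coordinates and differentiating, we get

$$\widehat H(\zeta)=-\mathrm i(m+a)C_0\int_0^\infty\Big(\sum_k\frac{v_k\zeta_k\dot\eta_k}{q_k}\Big)\Big(\sum_k\frac{\zeta_k^2}{q_k}\Big)^{-(m+a+2)/2}\prod_kq_k^{-1/2}\,d\rho .$$

At $\zeta=tPv$ the integrand is positive and $O(\rho^{-2-m/2})$. The limit is therefore nonzero. ∎

### PROOF OF THEOREM 2

Suppose that a conditionally unbiased estimator exists. Lemma 2(ii) gives one, say $G$, for $E(\hat ww\mid u)$. By sufficiency we may take $G=G(b,z,S)$. For fixed $t$, the statistic $(b,z)$ is complete as $(\beta,u)$ varies. So (5) gives, for each $t<n_*/4$ and almost every $z$,

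$$\bar g(z-tv,t)=e^{-c_{ii}t-v'z}\int_0^\infty\int_{[0,1]^p}e^{-2x'b}\,G(b,z,s)\,db\;p_t(s)\,ds .$$

The right side is a Laplace transform, multiplied by an analytic function of $t$. It converges absolutely in $L^1(\mathcal B)$ for every ball $\mathcal B\subset\mathbb R^a$. Therefore

$$t\mapsto\bar g(\,\cdot-tv,\,t)\in L^1(\mathcal B)\ \text{ is real analytic on }(0,n_*/4).\tag{8}$$

(i) Apply Lemma 3 with $P$ the identity and $W_\omega=\phi_1(z+tv)\phi_2(t)$. Here $\phi_1,\phi_2$ are nonnegative test functions with $\phi_1(tv)\phi_2(t)\not\equiv0$. The integral in the lemma equals

$$\int\phi_2(t)\,e^{\mathrm i\omega t^2|v|^2/2}\Big\{\int\phi_1(\xi)\,e^{-\mathrm i\omega|\xi|^2/2}\,\bar g(\xi-tv,t)\,d\xi\Big\}dt .$$

By (8), every $t$-derivative of the expression in braces is bounded uniformly in $\omega$. Integration by parts makes the integral $O(\omega^{-N})$ for every $N$, which contradicts Lemma 3.

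(ii) Note that $a\ge2$. The proof has four steps.

**(A) A segment along which monotonicity is lost.** Put $\Lambda(z)=\max_{0\le\rho\le\infty}(1+\rho)^2\dot q(\rho,z)$. By Proposition 1, $\Lambda$ is continuous, homogeneous of degree two, and takes both signs. It is strictly decreasing in $z_k^2$ whenever $\kappa_k>\kappa^*$.

We claim that $\Lambda$ takes both signs on some line parallel to $v$. If $\Lambda(v)\ne0$, take the line through a point of the opposite sign. If $\Lambda(v)=0$, then $v_k\ne0$ for some $k$ with $\kappa_k>\kappa^*$, since otherwise the hypothesis would give $\dot q(0,v)>0$. With $e_k$ the coordinate vector, $\Lambda(e_k+rv)=r^2\Lambda(v+e_k/r)$ then has opposite signs for large positive and large negative $r$.

After a small translation, the line avoids the origin. The set $\{\Lambda\le0\}\setminus\{0\}$ lies in the open set $\mathcal P$. So the line contains a segment $[z^0,z^1]\subset\mathcal P$ with $\Lambda(z^0)<0<\Lambda(z^1)$. After multiplying this segment by a small constant, we can write $z^l=\xi-t_lv$ with $t_0,t_1\in(0,n_*/4)$.

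**(B) Analytic continuation.** Let $\mathcal B$ be a small ball around $\xi$. By (7) and (8), the map $t\mapsto(\bar g-\bar g^\circ)(\cdot-tv,t)\in L^1(\mathcal B)$ is analytic on an open interval containing $t_0$ and $t_1$. It vanishes near $t_0$, hence also near $t_1$. By uniqueness of Laplace transforms,

$$\hat g(z,s)=g^\circ(z,s)\quad\text{for almost all }z\text{ near }z^1\text{ and almost all }s>0.\tag{9}$$

**(C) A forced coincidence.** Since $z^1\in\mathcal P$ and $\Lambda(z^1)>0$, there are $\rho_1<\rho_2$ and a nonempty open set $\mathcal O$ of pairs $(z,s)$, with $z$ near $z^1$, on which $0<q(\rho_1,z)<s<q(\rho_2,z)$.

Let $\mathcal R=\{0\}\cup\{\rho>0:q(\rho,z)=s\}$. This finite set contains $\hat\rho$. For almost all $(z,s)\in\mathcal O$, the set $\{\rho:q(\rho,z)>s\}$ is a finite union of bounded intervals with disjoint closures, one of which is separated from zero. By (6), $g^\circ$ is then an alternating sum of values of $g$ at three or more distinct points of $\mathcal R$. Thus (9) reads

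$$\sum_{\rho\in\mathcal R}\epsilon_\rho\,g(z,s,\rho)=0,$$

with integers $\epsilon_\rho$ that are not all zero.

Scaling preserves $\mathcal R$ and the $\epsilon_\rho$. It turns $g(z,s,\rho)$ into $\exp\{rY(\rho,z)+r^2\alpha_\rho\}$, where $Y(\rho,z)=\sum_kv_k\eta_k(\rho)z_k$ and $\alpha_\rho$ does not depend on $r$. By Fubini's theorem, for almost all $(z,s)\in\mathcal O$ the relation holds for almost all $r$ near one. Exponentials of this form with distinct values of $Y$ are linearly independent. So, almost everywhere on $\mathcal O$,

$$Y(\rho,z)=Y(\rho',z)\quad\text{for some }\rho<\rho'\text{ in }\mathcal R.\tag{10}$$

**(D) The set where (10) holds is null.** The $\eta_k$ are strictly increasing and $v\ne0$. So for fixed $\rho<\rho'$, the equation in (10) confines $z$ to a hyperplane. The triples $(\rho,\rho',z)$ with $\rho=0$ therefore form a semialgebraic set of dimension $a$.

If $\rho>0$, we also have $q(\rho,z)=q(\rho',z)$. This quadratic equation holds on the whole hyperplane only for $(\rho,\rho')$ in an algebraic set. That set is proper, because $q(\rho,\cdot)-q(\rho',\cdot)$ is positive definite for large $\rho<\rho'$, and $a\ge2$. These triples thus form a semialgebraic set of dimension at most $\max\{2+(a-2),\,1+(a-1)\}=a$.

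The image of all the triples under $(\rho,\rho',z)\mapsto(z,q(\rho',z))$ is null in $\mathbb R^{a+1}$. This contradicts (C). ∎

For the remaining proofs we parametrize the variances by $(t,\lambda)$. Let $\mathbb D_\varepsilon=\{\zeta:\operatorname{Re}(1/\zeta)>1/\varepsilon\}$, the open disc with diameter $(0,\varepsilon)$.

**Lemma 4.** *Let $G$ be integrable at $\beta=0$, $t=\lambda=\varepsilon$. Its expectation at $\beta=0$ extends holomorphically from $0<t\le\lambda<\varepsilon$ to $\mathbb D_\varepsilon^2$. For $t$ in a compact subset of $\mathbb D_\varepsilon$ and every $k\ge0$, the extension satisfies $|\partial_t^kEG|\le C_k|\lambda|^{-n/2}$.*

### PROOF OF LEMMA 4

The covariance matrix $V$ of $y$ has fixed eigenvectors, and its eigenvalues are convex combinations of $t$ and $\lambda$. They lie in $\mathbb D_\varepsilon$, so $|e^{-y'V^{-1}y/2}|\le e^{-|y|^2/2\varepsilon}$. Hence $\int G(y)e^{-y'V^{-1}y/2}dy$ is bounded and holomorphic. For $t$ in a compact set, every eigenvalue has modulus at least a constant multiple of $|\lambda|$. This proves the bound for $k=0$, and Cauchy's inequality gives the rest. ∎

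### PROOF OF THEOREM 3

Split $z=(z_+,z_-)$, with dimensions $a_+$ and $a_-$, according to whether $\kappa_k=n_{\max}$ or $\kappa_k<n_{\max}$. Since $\ell_j'Zc=c_d$, the area is extremal exactly when $v_{j+}\neq0$. Also $\lambda_k=(1-\pi_k)t+\pi_k\lambda$, where $\pi_k=\kappa_k/n_{\max}$.

Fix $i,j$, and put

$$\delta_k=\kappa_k^{-1}(x_i+x_j)'(X'X)^{-1}X'ZZ'f_k,\qquad L=(x_i+x_j)'b-\delta'z .$$

Vectors of $\mathcal E$ are eigenvectors of $ZZ'$ orthogonal to $X$, so $\delta_+=0$. Moreover $\operatorname{cov}(L,z)=-t\delta$. Therefore, for $h^*\ge0$ and hence for signed $h^*$ when either side converges absolutely,

$$E\{e^Lh^*(z,S)\}=E(e^L)\,E\,h^*(z-t\delta,S).\tag{11}$$

Let $h(z,s)=e^{(\delta+v_j)'z}\hat g_i(z,s)$ and $c_0=c_{ij}+(\delta+v_j)'v_j$. Then (5) and (11) give

$$E(\hat w_iw_j)=e^{c_0t}E(e^L)\,E\,h(z-t\delta-tv_j,S).\tag{12}$$

(i) Here $v_{j+}=0$. By Lemma 2(i), it suffices to find $h^*$ for which (11) equals (12) whenever $E\hat w_i^2<\infty$.

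For $\xi\in\mathbb R^{a_-}$, define

$$R_\xi(t,\lambda)=\Big(\frac43\Big)^{a_-}\exp\Big[c_0t+\sum_{k:\pi_k<1}\frac{(\frac34\xi_k+t\delta_k)^2-(\xi_k+t\delta_k+tv_{jk})^2}{2\lambda_k}\Big].$$

This function is bounded on each $\mathbb D_{\varepsilon_1}\times\mathbb D_{\varepsilon_2}$, uniformly in $\xi$. Indeed, on that set $\operatorname{Re}\lambda_k\ge(1-\pi_k)\operatorname{Re}t\ge c|t|^2$ for some $c>0$. Hence $|t^2/\lambda_k|\le1/c$ and $\operatorname{Re}(1/\lambda_k)\ge c|t/\lambda_k|^2$. The real part of the $k$th summand is then at most

$$-\tfrac7{32}\,c\,|\xi_kt/\lambda_k|^2+C|\xi_kt/\lambda_k|+C,$$

which is bounded above.

For functions $\phi$ on $(0,\infty)^2$, write

$$\mathcal L\phi=\iint\phi(s,T)\,e^{-s/2t-T/2\lambda}\,ds\,dT,\qquad \|\phi\|_\varepsilon^2=\iint|\phi|^2e^{-s/\varepsilon_1-T/\varepsilon_2}\,ds\,dT .$$

We use the Paley–Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III). In the variables $(1/t,1/\lambda)$, it says that $\mathcal L$ is a constant multiple of an isometry from $\{\|\phi\|_\varepsilon<\infty\}$ onto the Hardy space $H^2$ of $\{\operatorname{Re}(1/t)>1/\varepsilon_1,\ \operatorname{Re}(1/\lambda)>1/\varepsilon_2\}$. Multiplication by a bounded holomorphic function is a bounded operator on that space.

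Let $\phi_\xi(s,T)$ be $s^{\nu-1}T^{a_+/2-1}$ times the average of $h((z_+,\xi),s)$ over the sphere $|z_+|^2=T$. Since $m,a_+\ge2$, its norm is finite for small $\varepsilon$. So there is a real function $\phi^*_\xi$ with

$$\mathcal L\phi^*_\xi=R_\xi\,\mathcal L\phi_\xi,\qquad \|\phi^*_\xi\|_\varepsilon\le C_\varepsilon\|\phi_\xi\|_\varepsilon .$$

By uniqueness of Laplace transforms, the same $\phi^*_\xi$ serves for every $\varepsilon$ with $\|\phi_\xi\|_\varepsilon<\infty$. Fourier inversion provides a version that is jointly measurable in $(\xi,s,T)$. Define

$$h^*\big((z_+,\tfrac34\xi),s\big)=s^{1-\nu}|z_+|^{2-a_+}\phi^*_\xi(s,|z_+|^2).$$

Integrate first over $(S,z_+)$ and then over $z_-$. The definition of $R_\xi$ makes (11) equal to (12), provided that the integrals converge absolutely.

To check this, fix a parameter with $E\hat w_i^2<\infty$. Take $\varepsilon=\frac43(t,\lambda)$ and $K(\xi)=\sum_k\xi_k^2/2\lambda_k$. We have $E\{e^{-C|z|}h(z,S)^2\}<\infty$ for some $C$. The function $s^{\nu-1}T^{a_+/2-1}e^{C\sqrt T-s/4t-T/4\lambda}$ is bounded, so Jensen's inequality gives

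$$\int\|\phi_\xi\|_\varepsilon^2\,e^{-C|\xi|-K(\xi)}\,d\xi<\infty .$$

By the Cauchy–Schwarz inequality, $\mathcal L|\phi^*_\xi|(t,\lambda)\le C\|\phi_\xi\|_\varepsilon$. Hence

$$E|h^*(z-t\delta,S)|\le C\int\|\phi_\xi\|_\varepsilon\,e^{C|\xi|-9K(\xi)/16}\,d\xi .$$

This is finite by Cauchy–Schwarz again, because $9/16>1/2$. Thus $e^Lh^*(z,S)$ is unbiased for $E(\hat w_iw_j)$.

(ii) For even $m$, use Theorem 1. Let $m$ be odd, and suppose that an unbiased estimator exists. Take $i=j$ as in Lemma 2(ii), $\beta=0$ and $\varepsilon=n_*/8$. By (12), $\psi=E(\hat ww)$ is

$$\psi(t,\lambda)=e^{c_1t+c_2\lambda}\int e^{(\delta+v)'z}\,\bar g(z,t)\prod_k\frac{e^{-(z_k+t\delta_k+tv_k)^2/2\lambda_k}}{(2\pi\lambda_k)^{1/2}}\,dz,\tag{13}$$

for real constants $c_1,c_2$. By (3), this expression is holomorphic on $\mathbb D_\varepsilon^2$. It therefore coincides with the extension in Lemma 4.

Set $1/\lambda=2/\varepsilon+\mathrm i\omega$. Let $\phi\ge0$ be a nonzero test function on $(0,\varepsilon)$, and consider

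$$I(\omega)=\lambda^{a_+/2}\int\psi(t,\lambda)\,e^{\mathrm i\omega t^2|v_+|^2/2}\,\phi(t)\,dt .$$

By Lemma 4, every $t$-derivative of $\psi$ is $O(\omega^{n/2})$ on the support of $\phi$. Since $v_+\ne0$, integration by parts gives $I(\omega)=O(\omega^{-N})$ for every $N$.

On the other hand, (13) shows that $I(\omega)$ is the integral of Lemma 3, with $P$ the projection onto $z_+$ and

$$W_\omega=\frac{\phi(t)}{(2\pi)^{a/2}}\,e^{c_1t+c_2\lambda+(\delta+v)'z-|z_++tv_+|^2/\varepsilon}\prod_{k:\pi_k<1}\lambda_k^{-1/2}e^{-(z_k+t\delta_k+tv_k)^2/2\lambda_k}.$$

For $\pi_k<1$, the number $1/\lambda_k$ stays bounded, has real part above $1/\varepsilon$, and tends to $1/\{(1-\pi_k)t\}$. So all derivatives of $W_\omega$ are $O(e^{C|z|-4|z|^2/n_*})$, and $W_\omega(0,t)$ tends to $\phi(t)$ times a positive function. By Lemma 3, $\omega^{m+a+1}I(\omega)$ has a nonzero limit, a contradiction. ∎

### PROOF OF PROPOSITION 3

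By Theorem 2 of Martín and Molina (2014), at $\beta=0$,

$$E\{(\tilde w_i-w_i)(\tilde w_j-w_j)\}=e^{2\sigma_u^2+t}\big[1+(e^t-1)1_{\{i=j\}}-e^{-\sigma_u^2(1-\gamma_d)}\big].$$

When $n_d=n_{\max}$, we have $\sigma_u^2=(\lambda-t)/n_d$ and $-\sigma_u^2(1-\gamma_d)=(t^2/\lambda-t)/n_d$. For fixed $t>0$, the modulus of the holomorphic extension of either MSE therefore grows like $\exp\{t^2/(n_d\lambda)\}$ as $\lambda\downarrow0$. By Lemma 4, it cannot be the expectation of a statistic. ∎
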